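# Inverse Time Dependency in Multi-class Learning: A Dichotomy in the Number of Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner has inverse time dependency if it reaches a fixed error faster when given more data. For multi-class linear classifiers, this property has been shown for runtime bounds of particular solvers. We study it for the best possible algorithm, in agnostic learning with $K$ classes on $s$-sparse inputs of dimension about $d$. With unlimited time, $\tilde O(Kd)$ examples suffice. We prove a dichotomy for polynomial time. If $K=d^{o(1)}$, then $d^{s/2+o(1)}$ examples suffice for every constant excess error. This holds for real weights when $s$ is even, and for weights of $d^{o(1)}$ bits in general. If $K\ge d^{\kappa}$ for any fixed $\kappa>0$, then some constant excess error requires $\Omega(d^s)$ examples, assuming local pseudorandom generators with polynomial stretch. Hence no efficient learner beats a lookup table by more than a constant factor, and the optimal training time drops from superpolynomial to near-linear at $\Theta(d^s)$ examples.**

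***Keywords*-multi-class learning; inverse dependency; agnostic learning; computational-statistical tradeoffs**

## I. Introduction

Training data can be a computational resource as well as a statistical one. [2] showed that the runtime bound of a stochastic SVM solver falls as the training set grows. [1] extended this inverse time dependency to multi-class logistic regression, SVM and perceptron. In its experiments on sparse text data the gain stopped at some data size, and [1] closes by asking when the property really applies.

An upper bound for one solver cannot settle this question, since another solver might be equally fast on less data. [3], [4] and [5] proved that more data helps the best algorithm, for classes built from cryptographic primitives. [6] gave the first natural supervised example, agnostic learning of halfspaces on 3-sparse vectors. There $O(d)$ examples suffice with unlimited time, $\tilde O(d^2)$ suffice in polynomial time by the method of [7], and about $d^{3/2}$ are needed in polynomial time if random formulas are hard to refute. On $s$-sparse vectors, lower bounds of this kind stop at $d^{s/2}$, where random constraints become refutable [8], [9].

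Yet these results concern two classes. Recent noise-tolerant multi-class learners [10], [11] assume Gaussian or log-concave inputs, and their error guarantees degrade with $K$. To our knowledge, it was not known how the number of classes affects the data needed for fast distribution-free training.

**Contributions** First, we reduce multi-class learning with error $(1+\eta)\,\mathrm{opt}+\epsilon$ to testing products of $O(1/\sqrt\eta)$ pairwise comparisons, however many classes there are. This gives a polynomial-time solver that needs about $d^{s/2}K^{O(1/\sqrt\eta)}$ examples. Second, we prove under a standard assumption that polynomially many classes force $\Omega(d^s)$ examples, a constant fraction of the whole domain. Together these results show that the sample exponent of efficient learning jumps from $s/2$ to $s$ exactly when $K$ stops being subpolynomial. Finally, we study the training time below the threshold. For $s=2$ and $N$ examples, a simple solver attains $\log T\approx (Kd)^2/N$, and we give evidence that this is optimal.

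## II. Preliminaries

We first describe the learning problem, then the results and assumptions that we take from the literature.

### A. Sparse Multi-class Learning

Fix $s\ge2$. Hidden constants may depend on $s$, and throughout $2\le K\le d^{O(1)}$. An input is a tuple $x\in[d]^s$ of $s$ categorical features, that is, an $s$-sparse one-hot vector of dimension $sd$. The $s$-sparse vectors in $\{0,\pm1\}^d$ of [6] fit this model with $2d+1$ in place of $d$: list the signed nonzero coordinates and pad.

A linear classifier $w$ gives class $k$ the score $\sum_{j=1}^s w_k(j,x_j)$. We write $k\succ_x k'$ if $k$ has the larger score, with ties broken by index, and $h_w(x)$ for the top class. The class $\mathcal H$ allows real weights. The class $\mathcal H_b$, for $b\ge1$, allows integer weights of absolute value at most $2^b$.

For a distribution on $[d]^s\times[K]$, let $\mathrm{err}(h)=\Pr[h(x)\ne y]$, and let $\mathrm{opt}$ be the least error in the class. An **$(N,T,\epsilon)$-learner** draws at most $N$ examples and outputs a function $\hat h$ with $\mathbb E\,\mathrm{err}(\hat h)\le \mathrm{opt}+\epsilon$, for every distribution. The time $T$ covers training and one evaluation of $\hat h$. The output need not be linear.

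Given $K=K(d)$, the **sample exponent** $\alpha^*$ is the infimum of all $\alpha$ such that $(O(d^\alpha),d^{O(1)},\epsilon)$-learners exist for every fixed $\epsilon>0$. Here the hidden constants may depend on $\epsilon$.

### B. Sum-of-Squares Tests

A *sign product* is a function $x\mapsto\prod_j z_{j,x_j}$ with $z\in\{\pm1\}^{s\times d}$. For $2s\le\ell\le d$, let $\Phi_\ell$ consist of the functions $\phi(x)=\tilde{\mathbb E}\prod_j z_{j,x_j}$, where $\tilde{\mathbb E}$ is a degree-$2\ell$ pseudo-expectation on $\{\pm1\}^{s\times d}$.

These functions take values in $[-1,1]$, include all sign products, and are closed under negation. Semidefinite programming maximizes a linear objective over $\Phi_\ell$ to accuracy $\gamma$ in time $d^{O(\ell)}$ times a polynomial in $\log(1/\gamma)$ and the input length. We use the following special case of [9, Theorem 5.1].

**Fact 1.** *There is $C=C(s)\ge4$ such that the following holds for large $d$ and $d^{-O(1)}\le\gamma\le1/2$. Let*
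$$m=\left\lceil d\,(d/\ell)^{s/2-1}(\gamma^{-1}\log d)^C\right\rceil,\tag{1}$$
*and fix any points $x^{(1)},\dots,x^{(m)}$, with repetitions allowed. With probability at least $0.99$ over independent uniform signs $\xi_i$, every $\phi\in\Phi_\ell$ satisfies $\frac1m\sum_i\xi_i\phi(x^{(i)})\le\gamma$.*

### C. Hardness Assumptions

**Assumption 1 (local generators).** *There are constants $\tau>0$ and $c_0$, and maps $G_n:\{0,1\}^n\to\{0,1\}^{\lceil n^{1+\tau}\rceil}$ in which each output bit depends on at most $c_0$ input bits, with the following property. For every $C$ and all large $n$, no circuit of size $n^C$ distinguishes the output on a uniform seed from uniform with advantage $n^{-C}$.*

The *subexponential form* allows circuits of size $2^{n^\lambda}$ for some $\lambda>0$. The assumption grew out of [16], and is standard in cryptography [17] and learning theory [15].

**Assumption 2 (random noisy XOR, cf. [18]).** *Fix $0<\alpha<s/2$. Let $H\subset[d]^s$ be a random set of size $\lceil d^\alpha\rceil$, let $u_{j,v}$ be uniform bits, and let $e_x$ be Bernoulli$(1/4)$ bits, all independent. Given $H$, no polynomial-size circuit distinguishes $(e_x+\sum_j u_{j,x_j}\bmod 2)_{x\in H}$ from uniform with constant advantage.*

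Assumption 2 serves only to show that the exponent $s/2$ cannot be lowered.

## III. The Main Results

In this section we state the dichotomy and describe the solvers behind it.

**Theorem 1.** *Consider the class $\mathcal H_b$ with $b=d^{o(1)}$, or the class $\mathcal H$ when $s$ is even.*

*(a) If $K=d^{o(1)}$, then $\alpha^*\le s/2$. Equality holds under Assumption 2.*

*(b) For every other sequence $K(d)$, we have $\alpha^*=s$ under Assumption 1.*

The obstacle in (a) is that a class wins only if it wins $K-1$ comparisons, and our cost for a product of comparisons is exponential in its length. We therefore never test which class wins. We keep a model $p_k(x)$ of the label probabilities, and consider the model mass that $w$ ranks above class $k$:
$$\rho_k(x)=\sum_{k'}p_{k'}(x)\,\mathbf 1[k'\succ_x k].\tag{2}$$
Let $h_p(x)=\arg\max_k p_k(x)$. If $w$ is much better than $h_p$ and the model is calibrated, then real labels have $\rho_y=0$ more often than the model predicts. We will show that a few moments of $\rho_y$ already reveal this.

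The *gap* of a function $g(x,k)$ is
$$\mathrm{gap}_p(g)=\mathbb E\Big[g(x,y)-\sum_k p_k(x)g(x,k)\Big].$$
The *tests* of degree $t$ are the function $g_0(x,k)=-\mathbf 1[k=h_p(x)]$ and the functions
$$g(x,k)=\mathbf 1[k=k_0]\;p_{k_1}(x)\cdots p_{k_j}(x)\,\phi(x),\tag{3}$$
where $0\le j\le t$, $k_0,\dots,k_j\in[K]$ and $\phi\in\Phi_\ell$.

Alg. 1 corrects the model until no test has a large gap. This loop comes from multicalibration and outcome indistinguishability [12], [13], and the use of refutation to bound Rademacher complexity comes from [8]. Our ingredient is the choice of tests, whose degree does not depend on $K$.

**Algorithm 1** Rank Solver

INPUT: $\ell,t,\theta,m,R$

1. Set $p_k(x)\leftarrow1/K$ for all $x$ and $k$.
2. Repeat at most $R$ times:
   - Draw $m$ fresh examples.
   - Find a test $g$ whose empirical gap is within $\theta/8$ of the largest, using one semidefinite program per tuple $(k_0,\dots,k_j)$.
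   - If its empirical gap is at most $3\theta/4$, leave the loop.
   - Round the values of $g$ toward zero to multiples of $\theta/16$.
   - Set $p_k(x)\leftarrow p_k(x)\big(1+\frac\theta4 g(x,k)\big)$ and normalize over $k$.

OUTPUT: $h_p$

### A. Solvers for Many Classes

For large $K$ we use two elementary solvers.

- **Memorization** predicts the most frequent label observed at $x$.
- **Tiling** cuts each copy of $[d]$ into blocks of at most $\ell$ values. On each of the $\lceil d/\ell\rceil^s$ resulting tiles, it finds a linear classifier of least training error by exhaustive search.

## IV. Analysis

We first prove two lemmas on ranks and comparisons and use them to analyze the solvers. We then prove the lower bound and derive the inverse time dependency.

### A. Ranks & Comparisons

**Lemma 1.** *For $\eta\in(0,1]$ there is a polynomial $Q$ of degree $t=O(1/\sqrt\eta)$, with $Q(0)=1$ and $0\le Q\le1$ on $[0,1]$, such that the following holds. For every probability vector $p$ and every total order $\succ$, with $\rho_k=\sum_{k'\succ k}p_{k'}$,*
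$$1-\max_k p_k\le(1+\eta)\Big(1-\sum_k p_kQ(\rho_k)\Big).\tag{4}$$
*Each coefficient of $Q$ has absolute value at most $7^t$.*

*Proof:* We use a Jackson-type kernel. Let $n=\lceil14/\sqrt\eta\rceil$, and define a polynomial $f$ of degree $n-1$ by $f(\sin^2\vartheta)=\sin^2(n\vartheta)/\sin^2\vartheta$. On $[0,1]$ we have $0\le f(u)\le\min(n^2,1/u)$. If $u\le1/n^2$, then $\vartheta\le\pi/(2n)$, so $f(u)\ge(2n/\pi)^2$. Hence
$$\int_0^1f^3\,du\ge \frac{n^4}{16},\qquad \int_0^1uf^3\,du\le\frac{3n^2}2 .$$
A variable $U_0\in[0,1]$ with density proportional to $f^3$ therefore has mean at most $24/n^2\le\eta/8$.

Let $U$ be the minimum of $U_0$ and two independent uniform variables on $[0,1]$. Put
$$Q(u)=\Pr[U\ge u]=(1-u)^2\Pr[U_0\ge u].$$
On $[0,1]$ this is a polynomial of degree $t=3n$. Bernstein's growth inequality gives $|Q(z)|\le(3+\sqrt{10})^t\le7^t$ for $|z|=1$, and Cauchy's estimate bounds the coefficients.

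The intervals $[\rho_k,\rho_k+p_k)$ partition $[0,1)$. Let $V$ be the right endpoint of the interval containing $U$. Then $\sum_kp_kQ(\rho_k)=\mathbb EV$. With $\mu=\max_kp_k$, we claim that
$$\mathbb EV\le\mu+\tfrac\eta2(1-\mu).\tag{5}$$
If $\mu\le3/4$, this follows from $V\le U+\mu$ and $\mathbb EU\le\eta/8$.

Otherwise the longest interval is $[a,a+\mu)$ with $a<1/4$. When $U<a$, we have $V\le a\le\mu-\frac12$. When $U\ge a$, we have $V\le\mu+a+(1-\mu)\mathbf 1[U\ge\frac34]$. Thus
$$\mathbb EV\le\mu+\tfrac12\big((1+2a)Q(a)-1\big)+(1-\mu)\Pr[U\ge\tfrac34].$$
The middle term is nonpositive because $(1+2a)(1-a)^2\le1$. The probability is at most $\eta/6$ by Markov's inequality. This proves Eq. 5, and Eq. 4 follows since $(1+\eta)(1-\eta/2)\ge1$. ■

Let $\|f\|$ be the least sum of absolute coefficients in an expansion of $f$ into sign products. Sign products are closed under multiplication, so $\|ff'\|\le\|f\|\,\|f'\|$.

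**Lemma 2.** *For weights in $\mathcal H_b$, every comparison $x\mapsto\mathbf 1[k\succ_xk']$ has norm at most $\nu=O(b)$. For real weights and $s=2$, the same holds with $\nu=O(\log d)$.*

*Proof:* A comparison has the form $\mathbf 1[\sum_ja_j(x_j)\ge0]$ with integers $|a_j|\le2^{b+1}+1$. The sum is determined by its residue modulo $n=2s(2^{b+1}+1)+1$.

The indicator of an interval in $\mathbb Z_n$ has Fourier coefficients of modulus at most $1/(2|\xi|)$ for $0<|\xi|\le n/2$. The moduli of all its coefficients therefore sum to at most $2+\ln n$. Taking real parts writes the comparison as a combination of functions $\cos(\sum_j\psi_j(x_j))$ with at most this total weight.

Each such cosine is a sum of at most $2^s$ products of $[-1,1]$-valued functions of single features. Each such product is an average of sign products, by independent randomized rounding. So $\nu=2^s(2+\ln n)$ suffices.

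For $s=2$ and real weights, a comparison tests whether $a(x_1)\ge a'(x_2)$, or the strict version. Replace these $2d$ numbers by their ranks, giving equal numbers equal ranks, and apply the same argument. ■

### B. Convergence

**Theorem 2.** *Let $\eta,\epsilon\in(0,1]$ and $2s\le\ell\le d$. Expected error $(1+\eta)\,\mathrm{opt}+\epsilon$ relative to $\mathcal H_b$ is achievable with*
$$N=d\,(d/\ell)^{s/2-1}B,\qquad T=d^{O(\ell)}B,\qquad B=(Kb)^{O(1/\sqrt\eta)}\Big(\frac{\log d}{\epsilon}\Big)^{O(1)}.$$
*Relative to $\mathcal H$, it is achievable with $N=d^{\lceil s/2\rceil}B$ and $T=d^{O(1)}B$, taking $b=\log d$ in $B$.*

*Proof:* Take $Q$ and $t$ from Lemma 1 and $\nu\ge1$ from Lemma 2. Set
$$A=(t+1)K(7K\nu)^t,\qquad \theta=1/\lceil6A/\epsilon\rceil,\qquad R=\lfloor16\theta^{-2}\ln K\rfloor+1 .$$
We may assume that $d$ is large and $1/\theta\le d^s$, since otherwise memorization (Theorem 3) meets the stated bounds. Run Alg. 1 with $m$ given by Eq. 1 for $\gamma=\theta/64$.

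*Estimation.* Changing one sign changes $\sup_\phi\frac1m\sum_i\xi_i\phi(x^{(i)})$ by at most $2/m$. By Fact 1 and McDiarmid's inequality, the Rademacher complexity of $\Phi_\ell$ is therefore at most $\gamma+O(m^{-1/2})\le\theta/32$.

Fix the current model and a tuple $(k_0,\dots,k_j)$. The gap of the test in Eq. 3 is $\mathbb E[r(x,y)\phi(x)]$, where
$$r(x,y)=\big(\mathbf 1[y=k_0]-p_{k_0}(x)\big)\,p_{k_1}(x)\cdots p_{k_j}(x)\in[-1,1].$$
By symmetrization and contraction, the largest estimation error over $\phi$ has mean at most $\theta/16$. It exceeds $\theta/8$ with probability at most $\exp(-m\theta^2/512)$. Hoeffding's inequality handles $g_0$.

There are at most $2K^{t+1}\le2/\theta$ tuples in each of the $R$ rounds, and $m\ge(64/\theta)^4$. So with probability at least $1-\epsilon/2$, all empirical gaps in all rounds are accurate to $\theta/8$. Assume this from now on.

*Termination.* A test used in an update has true gap at least $5\theta/8$, and at least $\theta/2$ after rounding. The potential $\mathbb E\ln(1/p_y(x))$ starts at $\ln K$ and is nonnegative. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, each update lowers it by at least
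$$\frac\theta4\cdot\frac\theta2-\frac{\theta^2}{16}=\frac{\theta^2}{16}.$$
So the stopping condition is met within $R$ rounds. At that point every test has true gap at most $\theta$.

*Error.* Let $w$ be optimal, and let $q(x,k)=Q(\rho_k(x))$ with $\rho$ as in Eq. 2. For $j\le t$,
$$\rho_k(x)^j=\sum_{k_0,\dots,k_j}\mathbf 1[k=k_0]\prod_{i=1}^jp_{k_i}(x)\prod_{i=1}^j\mathbf 1[k_i\succ_xk_0].$$
The last product has norm at most $\nu^j$. Since $\Phi_\ell$ is closed under negation, $q$ is a nonnegative combination of tests with total weight at most $A$. Hence $\mathrm{gap}_p(q)\le A\theta$.

If $y=h_w(x)$, then $q(x,y)=Q(0)=1$. Also $q\ge0$ everywhere. By Lemma 1,
$$\mathrm{opt}\ge\mathbb E[1-q(x,y)]\ge\mathbb E\Big[1-\sum_kp_kQ(\rho_k)\Big]-A\theta\ge\frac{\mathbb E[1-\max_kp_k]}{1+\eta}-A\theta .$$
The test $g_0$ gives $\mathrm{err}(h_p)\le\mathbb E[1-\max_kp_k]+\theta$. Therefore
$$\mathrm{err}(h_p)\le(1+\eta)\,\mathrm{opt}+3A\theta\le(1+\eta)\,\mathrm{opt}+\epsilon/2 .$$
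The failure event adds at most $\epsilon/2$ to the expected error.

*Cost.* The solver uses $Rm$ examples and at most $2RK^{t+1}$ semidefinite programs. Each entry of $p$ is a normalized product of at most $R$ short rationals. This gives the stated bounds.

For real weights, merge the features into two groups, each taking at most $d^{\lceil s/2\rceil}$ values. Linear classifiers remain linear. Apply the proof to these two features with $\ell=4$, using the second part of Lemma 2. ■

**Theorem 3.** *Memorization is an $(N,\tilde O(N),\epsilon)$-learner for $\mathcal H$ with $N=\lceil4d^s/\epsilon^2\rceil$. For $1\le\ell\le d$, tiling is an $(N,T,\epsilon)$-learner for $\mathcal H$ with*
$$N=O\big(\epsilon^{-2}Kd\,(d/\ell)^{s-1}\log(K\ell)\big),\qquad T=\mathrm{poly}(N)\exp\big(O(K\ell\log(K\ell))\big).$$

*Proof:* Let $P(x,\cdot)$ and $\hat P(x,\cdot)$ be the true and empirical joint frequencies at $x$. The point $x$ contributes at most $2\|\hat P(x,\cdot)-P(x,\cdot)\|_2$ to the excess error of memorization. This has mean at most $2\sqrt{P(x)/N}$, and the sum over $x$ is at most $2\sqrt{d^s/N}$.

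On a tile, a classifier is determined by the signs of at most $K^2\ell^s$ linear forms in at most $sK\ell$ weights. There are at most $(2K^2\ell^s+1)^{sK\ell}$ sign patterns. They can be listed by adding one form at a time and checking feasibility by linear programming. Tiling therefore minimizes training error over a class that contains $\mathcal H$ and has log-cardinality $O((d/\ell)^sK\ell\log(K\ell))$. The generalization bound for finite classes completes the proof. ■

### C. Optimality of Memorization

As in [6], we turn a learner into a distinguisher. Call one class $\star$. Let $H\subseteq[d]^s$, and let each $x\in H$ have a known list $C(x)$ of exactly $L\ge1$ other classes.

**Lemma 3.** *Let $(w,\beta)$ be a random pair, where $h_w\in\mathcal H_1$, $\beta\in\{\pm1\}^H$, and $h_w(x)\in C(x)\cup\{\star\}$ on $H$. Suppose that for an independent uniform $x\in H$ and some $\sigma>0$,*
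$$\mathbb E\big[\beta(x)\mathbf 1[h_w(x)=\star]\big]\ge\sigma,\qquad \mathbb E\,\beta(x)\le\sigma/4 .$$
*Put $\epsilon=\sigma/(4L+4)$. Then an $(N,T,\epsilon)$-learner for $\mathcal H_1$ with $N\le\sigma|H|/4$ yields an algorithm that, given $H$ and the lists, distinguishes $\beta$ from uniform with advantage $\epsilon$ in time $\mathrm{poly}(T,d)$.*

*Proof:* Given a table $\beta$, generate examples by drawing $x$ uniformly from $H$ and setting
$$\Pr[y=\star\mid x]=\frac{1+\beta(x)}{L+1},\qquad \Pr[y=k\mid x]=\frac{1-\beta(x)/L}{L+1}\quad(k\in C(x)).$$
Train the learner, and accept if it labels one fresh example correctly.

For the given random pair, the expected accuracy of $h_w$ is
$$\frac{1+(1+\frac1L)\,\mathbb E\big[\beta(x)\mathbf 1[h_w(x)=\star]\big]-\frac1L\mathbb E\beta(x)}{L+1}\ge\frac{1+3\sigma/4}{L+1}.$$
So we accept with probability at least $(1+\sigma/2)/(L+1)$.

Now let $\beta$ be uniform. If the fresh point did not occur in training, its label is uniform on $L+1$ classes given everything the learner saw. If it did occur, no label has probability above $2/(L+1)$. So we accept with probability at most $(1+N/|H|)/(L+1)\le(1+\sigma/4)/(L+1)$. ■

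The accuracy in Lemma 3 depends on $L$ and not on $K$. We now use many classes to keep the lists short while $H$ is the whole domain.

**Theorem 4.** *Under Assumption 1, for every $\kappa>0$ there are $\epsilon,\sigma>0$ with the following property. For every $C$, all large $d$ and all $K\ge d^\kappa$, there is no $(\sigma d^s/4,\,d^C,\,\epsilon)$-learner for $\mathcal H_1$, even for uniformly distributed inputs. Under the subexponential form, a learner with these $N$ and $\epsilon$ needs time $\exp(\Omega(d^{\kappa\lambda/s}))$.*

*Proof:* Let $r=\lceil d^{\kappa/s}\rceil$. Composing the generators a constant number of times and truncating gives a map $G:\{0,1\}^r\to\{0,1\}^{dr}$ of constant locality $c$. Split its output into blocks $G^{(1)},\dots,G^{(d)}$ of $r$ bits each. Let $\pi(v,i,1),\dots,\pi(v,i,c)$ be the input positions read by bit $i$ of $G^{(v)}$, with repetitions allowed.

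*The table.* We use the tree construction of [14]. Draw independent seeds $u_1,\dots,u_d\in\{0,1\}^r$, and put
$$F(x)=\text{the first bit of }G^{(x_s)}\circ\cdots\circ G^{(x_2)}(u_{x_1}).$$
Let $F_0$ be the fixed table obtained when all seeds are zero, and let $\beta(x)=(-1)^{F(x)+F_0(x)}$ on $H=[d]^s$.

The table is computed by polynomially many calls to generators $G_n$ with $r\le n\le\mathrm{poly}(d)$. Replace the outputs of these calls by uniform strings one at a time, starting from the seeds. This hybrid argument turns a size-$S$ distinguisher for $\beta$ with constant advantage into one for some $G_n$, of size $S+\mathrm{poly}(d)$ and advantage $1/\mathrm{poly}(d)$. Since $d\le n^{s/\kappa}$, the table $\beta$ is pseudorandom. In particular, $\mathbb E\beta(x)=o(1)$.

*The classifier.* Each class other than $\star$ will name a possible path from the output bit back to a seed bit. Use one class for each pair $(\omega,\mathbf i)$, where
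$$\omega=(\omega_2,\dots,\omega_s)\in[c]^{s-1},\qquad \mathbf i=(i_1,\dots,i_{s-1})\in[r]^{s-1},$$
and set $i_s=1$. With $\star$, this makes $1+(cr)^{s-1}\le K$ classes for large $d$. Give $\star$ the score $1$ and unused classes the score $0$. Give $(\omega,\mathbf i)$ the score
$$2u_{x_1}[i_1]-2\sum_{j=2}^s\mathbf 1\big[i_{j-1}\ne\pi(x_j,i_j,\omega_j)\big].\tag{6}$$
Each term depends on one feature, so this classifier lies in $\mathcal H_1$.

Let $C(x)$ consist of the classes for which the sum in Eq. 6 vanishes. Each $\omega$ determines exactly one such $\mathbf i$. So $C(x)$ has constant size $L=c^{s-1}$ and does not depend on the seeds. Every class outside $C(x)\cup\{\star\}$ has score at most $0$ and never wins.

The class $\star$ wins exactly when $u_{x_1}[i_1]=0$ for all $(\omega,\mathbf i)\in C(x)$. This has probability at least $2^{-L}$. These positions include every seed bit on which $F(x)$ depends, so in that event $F(x)=F_0(x)$ and $\beta(x)=1$.

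Lemma 3 therefore applies with $\sigma=2^{-L}$. After fixing its random bits, a learner gives a circuit of size $\mathrm{poly}(T,d)$ that distinguishes $\beta$ from uniform with constant advantage. The hybrid argument rules out $T\le d^C$. In the subexponential form it gives $\mathrm{poly}(T,d)\ge2^{r^\lambda}$. ■

*Proof of Theorem 1:* For (a), apply Theorem 2 with $\ell=2s$ and with both accuracy parameters equal to $\epsilon/2$. Then $B=d^{o(1)}$, so $\alpha^*\le s/2$.

For the matching bound, take $H$ from Assumption 2 and $\beta(x)=(-1)^{e_x+\sum_ju_{j,x_j}}$. Give $\star$ the score $1$, one other class the score $2\sum_ju_{j,x_j}$, and the rest the score $0$. Lemma 3 applies with $L=1$ and $\sigma=2^{-s-1}$. Hence $\alpha^*\ge\alpha$ for every $\alpha<s/2$.

For (b), there is $\kappa>0$ with $K\ge d^\kappa$ infinitely often. Theorem 4 gives $\alpha^*\ge s$, and memorization gives $\alpha^*\le s$. ■

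### D. Inverse Time Dependency

Let $K=\lceil d^\kappa\rceil$, and let $T(N)$ be the least training time achievable with $N$ examples.

**Corollary 1.** *Assume the subexponential form of Assumption 1. Let $0<\kappa<1/2$, and take $\epsilon,\sigma$ from Theorem 4. Then*
$$\Omega(K^{\lambda/s})\le\log T(N)\le K^{3+o(1)}\qquad\text{for } d^s/K\le N\le\sigma d^s/4,$$
*whereas $T(N)=\tilde O(d^s)$ for $N\ge4d^s/\epsilon^2$.*

*Proof:* The lower bound is Theorem 4. The upper bounds are Theorem 3, with $\ell=\lceil K^2\log^2d\rceil$ for tiling. ■

So a constant factor more data takes the optimal time from $\exp(K^{\Theta(1)})$ to near-linear.

For smaller samples $N=d^\alpha$ with $1+\kappa<\alpha<s$, tiling gives $\log T\le d^{\Lambda(\kappa,\alpha)+o(1)}$, where
$$\Lambda(\kappa,\alpha)=\kappa+\frac{\kappa+s-\alpha}{s-1}.\tag{7}$$
For $s=2$ this reads $\log T\le d^{o(1)}(Kd)^2/N$. We now relate this curve to a random parity problem.

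Put $h=\lfloor\alpha\rfloor$ and $\kappa'=\kappa/h$. Fix $0<\gamma<\min(\kappa'/3,\,h+1-\alpha)$, and let $q=\lceil d^{\kappa'-\gamma}\rceil$ and $c=\lceil4/\gamma\rceil$. For each feature $j$, fix a set $I_j$ of $h$ other features. The public data are drawn as follows.

- For each feature $i$ and value $v$, the vector $a_{i,v}\in\mathbb F_2^{cq}$ has a single one, at a uniform position, in each of $c$ blocks of length $q$.
- Each point of $[d]^s$ is selected independently with probability $\delta=d^{\alpha+\gamma-s}$. A selected point is kept in $H$ unless it agrees with another selected point on $\{j\}\cup I_j$ for some $j$.

With uniform secrets $u_{j,v}\in(\mathbb F_2^{cq})^{\otimes h}$ and independent Bernoulli$(1/4)$ noise $e_x$, define
$$\beta(x)=(-1)^{\,e_x+\sum_j\langle u_{j,x_j},\ \bigotimes_{i\in I_j}a_{i,x_i}\rangle}\qquad(x\in H).\tag{8}$$

**Theorem 5.** *There is a constant $\epsilon>0$ such that, with probability $1-o(1)$ over the public data:*

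*(i) every set of at most $D=d^{\Lambda(\kappa',\alpha)-6\gamma}$ entries of $\beta$ is independent and uniform;*

*(ii) any $(d^\alpha,T,\epsilon)$-learner for $\mathcal H_1$ yields a distinguisher between $\beta$ and uniform, with advantage $\epsilon$ and time $\mathrm{poly}(T,d)$.*

*Proof:* For (i) we use a peeling argument of the kind used in hashing [20]. Let $\Delta=\lceil d^{\kappa'-2\gamma}\rceil$.

A set of $n$ vectors $a_{i,v}$ sums to zero only if their positions pair up in every block. This has probability at most $(n/q)^{cn/2}$. Since $d(\Delta/q)^{c/2}=o(1)$, a union bound shows that, with probability $1-o(1)$, any $\Delta$ vectors of the same feature are linearly independent.

Call a pair (feature, value) a vertex, and define $\ell$ by $\delta\ell^{s-1}=\Delta/(8s)$. A set of $n\le\ell$ vertices contains on average at most $\delta n^s\le\Delta n/(8s)$ selected points. By the Chernoff bound, it contains $\Delta n/s$ or more with probability at most $2^{-\Delta n/s}$. There are at most $(sd)^n$ such sets, so with probability $1-o(1)$ this happens for none of them.

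Now take a nonempty $E\subseteq H$ with $|E|\le\Delta\ell/s$. Suppose every vertex touched by $E$ lies in more than $\Delta$ points of $E$. Then $E$ touches $n<s|E|/\Delta\le\ell$ vertices and has more than $\Delta n/s$ points, which is impossible. So some vertex $(j,v)$ lies in between $1$ and $\Delta$ points of $E$. Let $x$ be one of them.

For each $i\in I_j$, choose a linear functional that is $1$ on $a_{i,x_i}$ and $0$ on the other vectors of feature $i$ used by these points. The points are distinct on $I_j$, so the tensor product of these functionals is nonzero on the tensor of $x$ alone. The sum of the exponents in Eq. 8 over $E$ therefore depends nontrivially on $u_{j,v}$, and $\mathbb E\prod_{x\in E}\beta(x)=0$. Since $\Delta\ell/s=\Omega(d^{\Lambda(\kappa',\alpha)-5\gamma})$, part (i) follows.

For (ii), a selected point is discarded with probability at most $s\delta d^{s-h-1}=o(1)$. So $|H|\ge d^{\alpha+\gamma}/2$ with probability $1-o(1)$.

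Give $\star$ the score $1$ and unused classes the score $0$. For each $j\in[s]$ and $\mathbf r\in[cq]^{I_j}$, use a class with score
$$2u_{j,x_j}[\mathbf r]-2\sum_{i\in I_j}\mathbf 1\big[a_{i,x_i}[r_i]=0\big].$$
This needs $1+s(cq)^h\le K$ classes for large $d$. Let $C(x)$ be the $L=sc^h$ classes for which the sum vanishes. Then $\star$ wins exactly when the $L$ secret bits appearing in Eq. 8 are all zero, and in that event $\beta(x)$ has mean $1/2$. Also $\mathbb E\beta(x)=0$. Lemma 3 applies with $\sigma=2^{-L-1}$. ■

Theorem 5 is unconditional, but it is not itself a lower bound on time. It gives $\log T\ge D^{1-o(1)}$ under the conjecture that distinguishing this random table takes time $\exp(D^{1-o(1)})$, as the low-degree heuristic predicts.

Under that conjecture, the exponent in Eq. 7 is optimal whenever $\alpha<2$, in the limit of small constant $\epsilon$. For $s=2$ this covers the entire curve. The conjecture is not a standard assumption, and bounded independence alone does not imply hardness [19]. Theorems 1–4 and Corollary 1 do not use it.

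## V. Conclusion

We have determined how the number of classes governs the data needed for efficient agnostic learning on sparse inputs. Subpolynomially many classes have the same sample exponent, $s/2$, as two classes. With polynomially many classes, and assuming local generators, the exponent is $s$ and memorization is optimal. In that regime inverse time dependency holds for the best possible algorithm: learning is possible from $\tilde O(Kd)$ examples, but becomes efficient only at $\Theta(d^s)$.

## VI. Discussion & Future Work

Our results concern the zero-one loss, constant sparsity and worst-case label noise. They do not explain the particular curves measured in [1], which come from convex losses.

The accuracy $\epsilon$ in Theorem 4 is a small constant that depends on $\kappa$. Theorem 2 shows that some such dependence is necessary. Conversely, Theorem 4 shows that the exponent of $K$ in Theorem 2 must grow as $\eta\to0$. We do not know whether $1/\sqrt\eta$ is the right rate.

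For odd $s$ and unrestricted real weights, our solver has exponent $\lceil s/2\rceil$ rather than $s/2$. Finally, it remains open to derive the law $\log T\approx(Kd)^2/N$ from a standard assumption.
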